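# Seeded PageRank Solution Paths: Cubically Many Clusters and the Limits of Grid Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact solution path of seeded PageRank traces the $\ell_1$-regularized diffusion as its tolerance $\varepsilon$ varies, and a sweep cut turns each point of the path into a cluster. For $\varepsilon\ge\varepsilon_{\min}$ the path has at most $1/\varepsilon_{\min}$ linear pieces. We prove that the number of distinct clusters is nevertheless $\Theta(\varepsilon_{\min}^{-3})$ in the worst case, for every fixed damping factor $\alpha$, on simple unweighted graphs with one seed. We then determine what is lost by sampling the exact path on a grid. If the maximum degree is $D$ and the diffusion covers at most half the volume of the graph, a geometric grid of ratio $\alpha$ comes within a factor $D-1$ of the best conductance on the path. For fixed $\alpha$ this is asymptotically optimal: every prescribed set of at most $\exp(D^{1/7})$ tolerances loses a factor $(1-o(1))D$ on some graph.

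## 1 Introduction

A common way to find a community near a node is to compute a PageRank diffusion from that node, sort the nodes by their degree-normalized values, and return the prefix of smallest conductance [1]. The answer depends on a tolerance $\varepsilon$, which also acts as a sparsity penalty [9]. Gleich and Kloster [8] proposed to study all tolerances together. Their algorithm `ppr-path` follows an approximate solution path and records the best sweep set as it goes. For damping factor $\alpha$, its work down to tolerance $\varepsilon_{\min}$ is
$$O\big(\varepsilon_{\min}^{-2}(1-\alpha)^{-2}(1-\rho)^{-2}\big),$$
where the exact path is the limit $\rho\to1$. Their second algorithm, `ppr-grid`, sweeps only on a geometric grid of tolerances.

Their paper suggests two questions. First, they expect that their work bound can be improved, and they find that the exact and approximate paths look alike. Can the best set be followed along the exact path in quadratic work? The exact path is monotone [10], so it has at most $1/\varepsilon_{\min}$ linear pieces and can be written down with quadratically many numbers.

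We show that the answer is no. For every fixed $\alpha$, the sweep can return $\Omega(\varepsilon_{\min}^{-3})$ different sets along the exact path, and this order is the largest possible (Theorem 3.4). Any algorithm that lists these sets needs cubic time. In particular, no implementation of `ppr-path` that records all its best sets has a subcubic work bound that is uniform in $\rho$ (Corollary 3.5).

Second, their experiments show that finer grids sometimes find better sets. How much can a grid miss? We answer this for exact solutions on graphs of maximum degree $D$, when the diffusion covers at most half the volume. A grid of ratio $\alpha$ loses at most a factor $D-1$ in conductance, and one sweep at the smallest tolerance loses at most $8D/(1-\alpha)$ (Theorem 4.1). For fixed $\alpha$, refining the grid does not improve the leading term: even $\exp(D^{1/7})$ prescribed tolerances can lose $(1-o(1))D$ (Theorem 4.3).

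## 2 Technical preliminaries

All graphs are simple, connected, undirected and unweighted, and have one seed $s$. We write $d_v$ for the degree of $v$, $\operatorname{vol}(S)$ for the sum of the degrees in $S$, and $\partial S$ for the set of edges leaving $S$. The conductance of $S$ is
$$\phi(S)=|\partial S|/\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}.$$
Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Constants in asymptotic notation depend only on $\alpha$. The mean of a vector $y$ over the neighbors of $v$ is $\operatorname{avg}_v(y)$.

### 2.1 The exact path and its sweep sets

The degree-normalized regularized PageRank vector $y(\varepsilon)$ [4, 9] minimizes
$$\tfrac12\sum_v d_vy_v^2-\alpha\sum_{vw\in E}y_vy_w-y_s+\varepsilon\sum_vd_vy_v$$
over $y\ge0$. Its optimality conditions are
$$y_v=\max\{0,\ \mathbf 1_{v=s}/d_s+\alpha\operatorname{avg}_v(y)-\varepsilon\}.\tag{1}$$

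The right side is an order-preserving $\alpha$-contraction in the maximum norm. Hence the solution is unique, and a vector lying above (or below) its image lies above (or below) the solution. We call this *comparison*. It also applies when some nodes are held at fixed values. For $\varepsilon'\le\varepsilon$ it gives
$$0\le y(\varepsilon')-y(\varepsilon)\le(\varepsilon-\varepsilon')/\beta.\tag{2}$$
Multiplying (1) by $d_v$ and summing over the support shows that the support has volume at most $1/\varepsilon$. The support is nonempty exactly when $\varepsilon<1/d_s$.

A *sweep set* is a nonempty set $S\ne V$ inside the support such that $y_v\ge y_w$ for all $v\in S$ and $w\notin S$. Each positive node other than $s$ has a strictly larger neighbor, so every sweep set is connected and contains $s$. The *sweep* sorts the support and returns a prefix of least conductance. Let $\Phi(\varepsilon)$ be the least conductance of a sweep set, with $\Phi(\varepsilon)=1$ if there is none.

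### 2.2 Two rescalings

It is convenient to hold the seed at value 1. For $0<t<1$, let $z$ solve
$$z_s=1,\qquad z_v=\max\{0,\ \alpha\operatorname{avg}_v(z)-t\}\quad(v\ne s).\tag{3}$$
Put $J=d_s(1+t)-\alpha\sum_{v\sim s}z_v$. Substitution in (1) shows that $z/J=y(\varepsilon)$ for $\varepsilon=t/J\ge t/(2d_s)$.

Alternatively, put $M=\varepsilon/\beta$ and $U=y+M$. Then
$$U_v=\max\{M,\ \mathbf 1_{v=s}/d_s+\alpha\operatorname{avg}_v(U)\}.\tag{4}$$
Dividing by $U_s$ gives, for a *floor* $m\in(0,1)$,
$$u_s=1,\qquad u_v=\max\{m,\ \alpha\operatorname{avg}_v(u)\}\quad(v\ne s).\tag{5}$$
The floor $m$ corresponds to the tolerance
$$\varepsilon=\beta m/J(m),\qquad J(m)=\sum_{v\sim s}(1-\alpha u_v)\in[\beta d_s,d_s].\tag{6}$$
Each $u_v$ is nondecreasing and 1-Lipschitz in $m$. The support consists of the nodes above the floor. Both rescalings preserve the order of the nodes.

## 3 The number of clusters on the exact path

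Our example has two groups of nodes whose values slide past each other. One pass produces $\Omega(n^2)$ clusters. A third group reverses the direction of motion $\Omega(n)$ times, and its intersection with a cluster identifies the pass.

### 3.1 The graph

Let $n$ be large, and set
$$\ell=22n,\quad L=100\ell,\quad T=\lceil1300/\alpha\rceil,\quad t_0=\frac{\alpha^2}{20T},\quad t_1=\frac{\alpha^2}{400}.$$

To attach a *stub* to a node, join it to the center of a new star, chosen so that the center has total degree $\lceil2/t_0\rceil$. For $t\ge t_0/2$, all nodes of these stars have value 0 in (3), because that value satisfies their equations.

A *ladder* of length $r$ consists of two $r$-node paths, the *rails*, whose corresponding nodes are joined by *rungs*. We give each rail a loose edge at both ends, so every ladder node has three ladder edges. Loose edges lead to stubs unless stated otherwise.

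The graph has the following parts.

1. There are two *hubs*, $A$ and $B$.
2. Each hub is adjacent to all nodes of two ladders of length $\ell$, its *comb* and its *wall*.
3. In each comb, the first loose edge of each rail leads to a new *source* node adjacent to $s$. The source of the *upper* rail has degree 2. The source of the *lower* rail also has a stub, so it has degree 3.
4. The *timer* is a ladder of length $2L$. The nodes of its first $L$ rungs are adjacent to $A$, and the others to $B$.
5. For $1\le k\le 2L$, *trigger* $k$ is adjacent to both nodes of timer rung $k$. It is also adjacent to $A$ if $\chi_k=1$ and to $B$ if $\chi_k=-1$. Here $X_k=\sin(k\pi/2)$ and $\chi_k=\chi_{2L+1-k}=X_{k-1}-X_k$ for $k\le L$.
6. The seed is adjacent to all $Q=4L+8\ell$ ladder nodes and to $Q/2-2$ new leaves.
7. Further stubs raise the degree of every ladder node to 10, of every trigger to $T$, and of each hub to $32L$.

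The graph has $O(n)$ edges, and the stubs hold more than half its volume. Each hub has $3L+4\ell\le4L$ non-stub neighbors. Thus at most one eighth of the edges at a hub or trigger lead to non-stub nodes.

From now on $t\in[t_0,t_1]$. Ladder nodes have value at least $\alpha/10-t\ge\alpha/20$, so hubs have value at least $\alpha^2/320-t>0$. The sources and the seed's leaves are also positive. Outside the stubs, (3) is therefore linear everywhere except at the triggers.

For a hub $H$, define its *base*
$$b_H=\frac{\alpha(1+z_H)-10t}{10-3\alpha}\in\Big[\frac\alpha{10}-t,\ \frac{2\alpha}7\Big].$$
Ladder nodes have value at most $0.6$, and triggers at most $3\alpha/T$. Hence hubs have value at most $0.075\alpha-t$, and all hubs and triggers lie strictly below both bases. With $\sigma=z_A-z_B$ we have
$$b_A-b_B=\alpha\sigma/(10-3\alpha).$$

Put $\omega=10/\alpha-1>9$. Define $\lambda,\mu\in(0,1)$ by $\lambda+\lambda^{-1}=\omega$ and $\mu+\mu^{-1}=\omega+2$. Then $\lambda^2<\mu<\lambda<1/8$ and $\lambda^2<1/\omega$.

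### 3.2 The combs and the walls

**Lemma 3.1.** *For each hub $H$, uniformly in $t\in[t_0,t_1]$:*

1. *For $n\le r\le10n+1$, both nodes of comb rung $r$ have value $b_H+\Theta(\lambda^r)$, and the upper exceeds the lower by $\Theta(\mu^r)$.*
2. *For $2n\le r\le10n$, all nodes in comb rungs $1,\dots,r$ are strictly above all nodes in later rungs.*
3. *The sources exceed $b_H$ by $\Omega(1)$. All wall nodes are below $b_H$, and the highest is at least $b_H-O(\lambda^{11n})$.*

*Proof.* Write the values on comb rung $r$ as $b_H+x_r\pm a_r$, treating the sources as rung 0. Equation (3) becomes
$$\omega x_r=x_{r-1}+x_{r+1},\qquad(\omega+2)a_r=a_{r-1}+a_{r+1},$$
with $x_{\ell+1}=-b_H$ and $a_{\ell+1}=0$.

Comb nodes have value at most $\alpha/2$. So the upper source is at least $\alpha/2-t$, while the lower lies between $\alpha/3-t$ and $\alpha(1+\alpha/2)/3-t$. This gives $a_0\ge\alpha\beta/12$ and $x_0-a_0\ge\alpha/25$.

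Solving the recurrences shows that both sequences decrease, that $a_r>0$ for $r\le\ell$, and that
$$x_r=x_0\lambda^r+O(\lambda^{\ell-r}),\qquad a_r=a_0\mu^r+O(\mu^{\ell-r}).$$
For $n\le r\le10n+1$, both values on rung $r$ are therefore $b_H+(1+o(1))x_0\lambda^r$. Earlier rungs are at least $b_H+\Omega(\lambda^n)$. Since the upper rail decreases and dominates the lower, parts 1 and 2 follow.

The two rails of a wall have equal values. Their offsets from $b_H$ obey the recurrence for $x_r$ with value $-b_H$ at both ends. So the offsets are negative, and have size $O(\lambda^{\ell/2})$ in the middle. ∎

### 3.3 The timer

As $t$ decreases, the triggers become positive in order, starting from the middle of the timer. Their signs make the hub difference $\sigma$ oscillate.

**Lemma 3.2.** *There is an integer $C=C(\alpha)$ such that for every odd $k\le n$ there is an interval $W_k\subseteq[t_0,t_1]$ with the following properties.*

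1. *At the two ends of $W_k$, $\sigma$ has opposite signs and $|\sigma|=\Omega(\lambda^{2n}/n)$.*
2. *Let $t\in W_k$, and let $\gamma$ be within $\lambda^{5n/2}$ of both bases. Then the timer nodes above $\gamma$ form a block of consecutive complete rungs. This block contains rungs $k+C,\dots,2L+1-k-C$, and rungs $1,\dots,k$ are strictly below $\gamma$.*

*Proof.* We first analyze the timer with the two hubs averaged, and then bound the effect of their difference.

**The averaged timer.** Solve (3) on the timer and triggers with both hubs held at $\bar z=(z_A+z_B)/2$. By comparison, each resulting value is within $|\sigma|/2$ of the true one. This solution is unchanged by exchanging the rails or reversing the timer.

Let $p_r$ be its value on rung $r$, and $\tau_r$ its value at trigger $r$. Then $p_0=0$, $p_{L+1}=p_L$, and
$$\tau_r=g\max\{0,p_r-\xi\},\qquad g=\frac{2\alpha}T,\quad\xi=\frac{Tt}{2\alpha}-\frac{\bar z}2.$$
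With $b=(b_A+b_B)/2$ and $\delta_r=p_{r+1}-p_r$, the timer equations are
$$(\omega-2)(p_r-b)=\delta_r-\delta_{r-1}+\tau_r\qquad(1\le r\le L).\tag{7}$$

Write $\tau_{r+1}-\tau_r=g_r\delta_r$ with $0\le g_r\le g<1$. Subtracting consecutive equations gives
$$\delta_{r-1}=(\omega-g_r)\delta_r-\delta_{r+1}\qquad(1\le r<L).$$
We have $\delta_L=0$ and $\delta_0=p_1\ge\alpha/20$, so $\delta_{L-1}\ne0$. Backward induction now gives
$$7\le\delta_{r-1}/\delta_r\le\omega,\qquad\text{and hence}\qquad\delta_r\ge(\alpha/20)\lambda^{2r}\qquad(1\le r<L).\tag{8}$$

**The hub difference.** Let $v\mapsto v'$ exchange the hubs together with their combs, sources and walls, and reverse the timer and the triggers. Put $f_v=z_v-z_{v'}$, with $f=0$ on the seed, its leaves and the stubs.

Away from the hubs, (3) gives $|f_v|\le\alpha\max_w|f_w|$. This includes the triggers, because a trigger and its image have the same hub, whose term cancels. Thus $|f_v|\le|\sigma|$ everywhere.

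Subtract the two hub equations. The ladder neighbors contribute at most $3L|\sigma|$ in absolute value. Replacing the $2L$ true trigger values by the averaged ones changes the result by at most $L|\sigma|$. Therefore
$$|32L\sigma-2\alpha I|\le4L|\sigma|,\qquad I=\sum_{r=1}^L\chi_r\tau_r.$$
So $\sigma$ has the sign of $I$, and $|\sigma|\ge\alpha|I|/(18L)$.

**The oscillation.** At $t_0$ we have $\xi\le\alpha/40<p_1$, and at $t_1$ we have $\xi>1\ge p_L$. Let $t''$ be the first zero of $\xi-p_{k+2}$, and let $t'$ be the last zero of $\xi-p_k$ before it. Put $W_k=[t',t'']$. On this interval, $p_k\le\xi\le p_{k+2}$.

Since $X_0=X_L=0$, summation by parts gives $I=\sum_{r=1}^{L-1}X_r(\tau_{r+1}-\tau_r)$. When $\xi=p_k$, this equals $g\sum_{r=k}^{L-1}X_r\delta_r$. By (8), it has sign $X_k$ and size at least $5g\delta_k/6$. At $t''$ the same holds with $k+2$ in place of $k$, and $X_{k+2}=-X_k$. This proves part 1.

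**The block of rungs.** Let $t\in W_k$ and $C=3+\lceil\log_7(2/g)\rceil$. For $r\le k$ we have $\tau_r=0$, so the right side of (7) is at most $-6\delta_k$. For $k+C\le r\le L$ we have $\tau_r\ge g\delta_{k+2}$ and $\delta_{r-1}\le g\delta_{k+2}/2$, so it is at least $g\delta_{k+2}/2$. Between these ranges, $p_r$ increases in steps of size at least $\delta_{k+C}$.

All three margins are $\Omega(\lambda^{2n})$, whereas $|\sigma|$ and $|\gamma-b|$ are $O(\lambda^{5n/2})$. So the true values are below $\gamma$ in the first range, above it in the second, and increasing in between. The same holds from the other end of the timer. Finally, the two nodes of a timer rung have equal true values, by symmetry. ∎

### 3.4 Conductance and the count

Define the *excess* of a set as
$$\Delta(S)=|\partial S|-\tfrac12\operatorname{vol}(S)=\tfrac12\operatorname{vol}(S)-2e(S),$$
where $e(S)$ counts the edges inside $S$. If $S$ has no stub nodes, then $\phi(S)=\frac12+\Delta(S)/\operatorname{vol}(S)$.

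Let $S_0$ consist of the seed, its leaves and the four sources. Direct counting gives $\operatorname{vol}(S_0)=2Q+10$ and $\Delta(S_0)=1$.

**Lemma 3.3.** *Let $S$ contain $s$ and no stub node. Let $c_1$ count the comb rungs in $\partial S$, and let $c_2$ count the ladder edges of the timer and walls in $\partial S$, loose edges included. Let $h$ be the volume of the hubs and triggers in $S$. Then*
$$\Delta(S)\ge1+c_1+c_2+h/4.$$
*Equality holds if $S\supseteq S_0$, $h=0$, and $S$ meets each comb rail in an initial segment.*

*Proof.* Build $S$ up from the seed. Each leaf or source lowers the excess, so $\Delta(S\cap S_0)\ge1$.

Adding a subset $Y$ of a ladder changes the excess by $5|Y|-2|Y|-2e(Y)$, less twice the number of edges from $Y$ to sources in $S$. The quantity $3|Y|-2e(Y)$ is the number of ladder edges leaving $Y$. On a comb rail that meets $Y$, at least two rail edges leave $Y$, and at most one goes to a source. The net contribution of that rail is therefore nonnegative. It is zero for an initial segment whose source is in $S$.

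Finally, adding a hub or trigger of degree $d$ changes the excess by at least $d/2-2d/8=d/4$. ∎

**Theorem 3.4.** *Fix $\alpha\in(0,1)$.*

*(a) For every graph, seed and $N\ge1$, with ties sorted by node label, the sweep returns at most $N^3$ distinct sets over all exact solutions $y(\varepsilon)$ with $\varepsilon\ge1/N$.*

*(b) For every large $N$, there is a graph with $O(N)$ edges and a seed for which it returns $\Omega(N^3)$ distinct sets in this range, however ties are broken.*

*Proof.* **Upper bound.** By (2) the supports are nested, and the largest has $n_0\le N$ nodes. The vector $y$ is affine in $\varepsilon$ while its support is fixed. So the nonzero part of the path has at most $n_0$ affine pieces.

On each piece, a pair of nodes changes order at most once. Each change in the sorted order can be carried out with one adjacent transposition per reversed pair, and each transposition creates one new prefix. Hence there are at most $n_0+n_0\binom{n_0}2\le N^3$ prefixes in all.

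**Choosing the tolerances.** For (b), use the graph of Section 3.1. Choose integers
$$3n\le i\le4n,\qquad9n\le j\le10n,\qquad 1\le k\le n,\quad k\equiv1\pmod{2C}.$$
Let $v$ be the upper node of rung $i$ in the comb of $B$. In the comb of $A$, take the midpoint between the lower value on rung $j$ and the upper value on rung $j+1$.

By Lemma 3.1, $z_v$ minus this midpoint equals $b_B-b_A+O(\lambda^{3n})$. By Lemma 3.2, it changes sign on $W_k$. Fix $t\in W_k$ where it vanishes, and put $\gamma=z_v$. Then
$$\gamma=b_A+\Theta(\lambda^j)=b_B+\Theta(\lambda^i),$$
so part 2 of Lemma 3.2 applies.

**A good set.** The set $S^*=\{w:z_w>\gamma\}$ is a prefix however ties are sorted. It consists of $S_0$, rungs $1,\dots,j$ of the comb of $A$, rungs $1,\dots,i-1$ of the comb of $B$, and a block of timer rungs. By Lemma 3.3, $\Delta(S^*)=5$. Also
$$\operatorname{vol}(S^*)\ge2Q+40(L-k-C)\ge48L.$$
Its ratio of excess to volume is thus at most $5/(48L)$.

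**Its competitors.** Let $S$ be any nonempty stub-free prefix of an ordering by $z$. It either contains $S^*$ or is contained in it. Note that
$$\operatorname{vol}(S)\le48L+96\ell+10+h\le49L+h.$$

- Suppose $S$ has at most one timer node. Then $S\subset S^*$, $\Delta(S)\ge1$, and $\operatorname{vol}(S)\le8L+96\ell+20<9L$. Its ratio exceeds $5/(48L)$.
- Suppose $S\subsetneq S^*$ has at least two timer nodes. If it meets both timer rails, it cuts at least four rail edges. Otherwise it cuts at least two rail edges and two rungs. So $\Delta(S)\ge5$, and $S$ has less volume than $S^*$.
- Suppose $v\in S$, so that $S\supset S^*$. The other node on the rung of $v$ has value $\gamma-\Theta(\mu^i)\le b_A-\Omega(\lambda^{8n})$. This is below the highest wall node of $A$. So $S$ either cuts that rung or contains a wall node. In both cases $\Delta(S)\ge6+h/4$, and the ratio is at least $6/(49L)>5/(48L)$.

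Each of these sets has larger conductance than $S^*$. Every best prefix therefore contains $S^*$ and omits $v$. Any further nodes in it have value exactly $\gamma$, so they are timer nodes.

**Counting.** The returned set determines $i$ and $j$ through its comb nodes. The first timer rung it meets lies in $(k,k+C]$, which determines $k$. So the $\Omega(n^3)$ triples give different sets. All our tolerances are at least $t_0/(2d_s)=\Omega(1/n)$. Choose $n=\Theta(N)$ so that they are at least $2/N$. ∎

The bound carries over to `ppr-path` as $\rho\to1$. That algorithm keeps a vector $\hat y$, its residual $r_v=\mathbf 1_{v=s}/d_s+\alpha\operatorname{avg}_v(\hat y)-\hat y_v$, and a current tolerance $\varepsilon_{\rm cur}$. A step increases $\hat y_v$ at a node of largest residual until $r_v=\rho\varepsilon_{\rm cur}$. Whenever $\|r\|_\infty<\varepsilon_{\rm cur}$, it records the best sweep set and resets $\varepsilon_{\rm cur}$ to $\|r\|_\infty$.

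**Corollary 3.5.** *On the graph of Theorem 3.4(b), run `ppr-path` from tolerance $1/d_s$ to $1/N$ in exact arithmetic. If $\rho<1$ is sufficiently close to 1, depending on the graph, it records $\Omega(N^3)$ distinct sets.*

*Proof.* After each reset, $r\le\varepsilon_{\rm cur}$ everywhere and $r\ge\rho\varepsilon_{\rm cur}$ on the support of $\hat y$. Comparison gives
$$y(\varepsilon_{\rm cur})\le\hat y\le y(\rho\varepsilon_{\rm cur}).$$
Each reset leaves at least $\rho$ times the previous tolerance, because the node just updated retains that residual.

For $\rho$ near 1, each of the finitely many exact vectors used above is therefore arbitrarily close to a recorded vector whose support has no stub node. The order of that recorded vector only breaks ties in the exact order. The comparison of prefixes in Theorem 3.4 applies to it. ∎

## 4 What a grid of tolerances can miss

We now ask only for one set whose conductance is close to the best on the exact path.

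### 4.1 A guarantee for coarse grids

**Theorem 4.1.** *Let the maximum degree be $D\ge2$, let $0<\varepsilon'\le\varepsilon<1/d_s$, and suppose the support of $y(\varepsilon')$ has at most half the volume of the graph. Then*

*(a) $\Phi(\varepsilon')\le(D-1)\,\Phi(\varepsilon)$ if $\varepsilon'\ge\alpha\varepsilon$;*

*(b) $\Phi(\varepsilon')\le\dfrac{8D}{1-\alpha}\,\Phi(\varepsilon)$ in all cases.*

*Proof.* Let $U,M$ and $U',M'$ be as in (4) for $\varepsilon$ and $\varepsilon'$. By (2), $f=U-U'$ lies in $[0,M-M']$. Take a best sweep set $S$ at $\varepsilon$, and put $c=|\partial S|$ and $\gamma=\min_SU>M$. Let $\Gamma$ be the set of outside neighbors of $S$, and let $R=V\setminus(S\cup\Gamma)$.

**Nearby tolerances.** The set $Y=\{U'\ge\gamma-(M-M')\}$ is a sweep set at $\varepsilon'$ and contains $S$. On $R$ we have $U'\le\max\{M',\alpha\gamma\}$. If $M'\ge\alpha M$, both terms are less than $\gamma-(M-M')$. So $Y\subseteq S\cup\Gamma$.

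Adding a node of $\Gamma$ removes at least one edge of $\partial S$ from the boundary and adds at most $D-1$ edges. Hence $|\partial Y|\le(D-1)c$. Since $\operatorname{vol}(Y)\ge\operatorname{vol}(S)$, this proves (a).

**Distant tolerances.** Put $y'=y(\varepsilon')$, $h=\gamma-M'$ and $Y=\{y'>h/2\}$.

On $S$ we have $f_v=\alpha\operatorname{avg}_v(f)$, and $f\le h$ everywhere. Summing with degree weights gives $\beta\sum_Sd_vf_v\le ch$. Since $f\ge h/2$ on $S\setminus Y$, that set has volume at most $2c/\beta$.

On $R$ we have $y'_v\le\alpha\operatorname{avg}_v(y')$, and $y'\le h$ on $\Gamma$. At most $c(D-1)$ edges join $\Gamma$ to $R$. The same summation gives $\operatorname{vol}(Y\cap R)\le2c(D-1)/\beta$.

As $\operatorname{vol}(\Gamma)\le cD$, we obtain
$$|\partial Y|\le c+\operatorname{vol}(S\triangle Y)\le4cD/\beta.$$
If $\phi(S)\le\beta/4$, then $\operatorname{vol}(Y)\ge\operatorname{vol}(S)/2$ and (b) follows. Otherwise its right side exceeds 1. ∎

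Under the volume assumption, $O(1+\beta^{-1}\log(\varepsilon_{\max}/\varepsilon_{\min}))$ sweeps thus come within a factor $D-1$ of the best set on $[\varepsilon_{\min},\varepsilon_{\max}]$. To show that finer grids cannot do better asymptotically, we need to adjust node values very precisely using unweighted edges.

### 4.2 Adjustable loads

A *fan* $F_k$ at a node $v$ is a path of $k$ new nodes, all joined to $v$. A *load* at $v$ is a collection of fans and new leaves. In (5), each load node has value at least $\alpha u_v/3$.

If $\alpha u_v/3>m$, the equations on the load are linear, and
$$\sum_{x\in\text{load}}(u_v-\alpha u_x)=Gu_v.$$
The *admittance* $G$ depends only on the load and on $\alpha$. It adds over the components of the load, and each node contributes between $\beta$ and 1.

**Lemma 4.2.** *For every sufficiently large real $G^*$, there is a load with $O(G^*)$ edges whose admittance satisfies $0<G^*-G\le\exp(-\Omega(\sqrt{G^*}))$.*

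*Proof.* Define $\nu\in(0,\alpha/2)$ by $\nu+\nu^{-1}=3/\alpha$, and put $\bar u=\alpha/(3-2\alpha)$. With $u_v=1$, node $i$ of a long fan $F_k$ has value
$$\bar u+\frac{\beta\bar u\,(\nu^i+\nu^{k+1-i})}{\alpha-\nu-\nu^k(1-\alpha\nu)}.$$
The admittance of the fan is therefore $g_k=k(1-\alpha\bar u)-\Psi(\nu^k)$, where
$$\Psi(x)=\frac{2\alpha\beta\nu\bar u}{1-\nu}\cdot\frac{1-x}{\alpha-\nu-x(1-\alpha\nu)}.$$
Since $(1-\alpha\nu)-(\alpha-\nu)=\beta(1+\nu)$, we have $\Psi'(0)>0$. Consequently $\eta_k=2g_k-g_{k-1}-g_{k+1}$ is positive and $\Theta(\nu^k)$ for all $k\ge k_0(\alpha)$. Choose an integer constant $P$ with $P\eta_{k_0}\ge1$ and $P\eta_{k+1}\ge\eta_k$ for all such $k$.

Start with $P$ pairs $(F_{k-1},F_{k+1})$ for each $k_0\le k\le k_1$. Take $k_1=\Theta(\sqrt{G^*})$ small enough that the admittance is below $G^*$. Add leaves, each of admittance $1-\alpha^2$, until the shortfall lies in $(0,1]$.

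For $k=k_0,\dots,k_1$ in turn, replace pairs $(F_{k-1},F_{k+1})$ by $(F_k,F_k)$ as long as the shortfall stays positive. At most $P$ replacements are needed, and they leave the shortfall in $(0,\eta_k]$. ∎

### 4.3 A matching lower bound

**Theorem 4.3.** *Fix $\alpha\in(0,1)$, and let $D$ be large. For every set $\mathcal E$ of at most $\exp(D^{1/7})$ positive tolerances, there are a graph of maximum degree $D$, a seed, and a tolerance $\varepsilon^*\in[D^{-4},D^{-3}]$ such that*
$$\Phi(\varepsilon)\ge(1-o(1))\,D\,\Phi(\varepsilon^*)\qquad\text{for all }\varepsilon\in\mathcal E.$$
*The $o(1)$ is uniform in $\mathcal E$. At each of these tolerances, the support has at most half the volume of the graph.*

*Proof.* We build a set of small conductance that is a sweep set only in a very short window, and then move that window off the grid.

**The graph.** Put
$$c=\lfloor D^{1/4}\rfloor,\quad K=\lfloor D/2\rfloor,\quad q=\lceil D^{2/3}\rceil,\quad\eta=\exp(-2D^{1/7}).$$
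Define $\kappa>0$ by $\cosh\kappa=1/\alpha$. Choose an integer $\ell=\Theta(\log D)$ with $\cosh(\kappa\ell)=\Theta(D^{3/2})$.

1. The seed is adjacent to the *heads* of $c$ *spiders*. Each head has $D-1$ legs, which are paths of $\ell$ nodes ending in *tips*.
2. The seed is adjacent to $K$ *valves*. Each valve carries a copy of a load of admittance $G=\Theta(D^{1/3})$. It is also adjacent to its own *center*, which has $q$ leaves called *petals*.
3. One *junction* is adjacent to all valves and to the root of a complete $(D-1)$-ary tree. The depth of the tree exceeds $2/\min(\mathcal E\cup\{D^{-4}\})$.
4. The seed carries a load of admittance $G'=\Theta(D^{1/3})$.

The loads are chosen below. The maximum degree is $D$. At tolerances in $\mathcal E\cup[D^{-4},\infty)$, the support misses the bottom of the tree and has at most half the volume.

Let $S$ contain everything except the spiders and the tree. Then $|\partial S|=c+1$ and $\operatorname{vol}(S)=\Theta(D^{5/3})$. The total volume outside the tree is $V_0=(1+o(1))\operatorname{vol}(S)$.

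We work with (5). By symmetry, all heads have the same value $h$, all valves the same value $\zeta$, and all petals the same value $w$. Write $p$ for the junction value and $r$ for the root value.

**The spiders.** If the floor is ignored, node $i$ of a leg has value $h^*\cosh(\kappa(\ell-i))/\cosh(\kappa\ell)$. Here the head value $h^*$ lies between $\alpha/D$ and $\alpha/(\beta D)$. The tips then have value
$$m^*=h^*/\cosh(\kappa\ell)=\Theta(D^{-5/2}).$$
This is the solution on the spiders for all $m\le m^*$.

For $m\ge m^*$, put $f=u(m)-u(m^*)\ge0$. On the spiders, $f_v\ge\alpha\operatorname{avg}_v(f)$, and at the tips $f\ge m-m^*$. By comparison, $f$ is at least $(m-m^*)\sinh\kappa/\sinh(\kappa\ell)$ at the first node of each leg. Hence
$$h(m)=h^*\ \ (m\le m^*),\qquad h(m)\ge h^*+\Omega(D^{-3/2})(m-m^*)\ \ (m\ge m^*).\tag{9}$$

**The petals.** Suppose the petals are above the floor. The center and petal equations give
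$$w=\vartheta\zeta,\qquad\vartheta=\frac{\alpha^2}{1+(1-\alpha^2)q}=\Theta(D^{-2/3}).$$
The junction and all load nodes have value at least $\alpha\zeta/3$. So the petals are the lowest nodes of $S$, and all equations on $S$ are linear. The valve and junction equations are
$$(G+3-\vartheta)\zeta=\alpha(1+p),\qquad(K+1)p=\alpha(K\zeta+r).\tag{10}$$
Eliminating $p$ gives
$$w=w_0+w_1r,\qquad w_1=\Theta(D^{-2}),\tag{11}$$
where $w_0$ and $w_1$ do not depend on $m$.

We now choose $G$. At floor $m^*$, hold the valves at a value $\zeta$ and solve (5) on the junction and tree. The resulting $p(\zeta)\in[0,1]$ is 1-Lipschitz. By (10), the admittance that produces $\zeta$ is
$$G(\zeta)=\alpha(1+p(\zeta))/\zeta+\vartheta-3.$$
Near $\zeta^*=h^*/\vartheta=\Theta(D^{-1/3})$, this function is $\Theta(D^{1/3})$, is continuous, and decreases at rate at least 1. By Lemma 4.2, some load has admittance in $[G(\zeta^*)-\eta,G(\zeta^*))$. With this load, $\zeta^*<\zeta\le\zeta^*+\eta$ at floor $m^*$, so
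$$h^*<w(m^*)\le h^*+\eta.\tag{12}$$

**The tree.** At every floor, $\zeta=\Omega(D^{-1/3})$, because a valve has degree $O(D^{1/3})$ and is adjacent to $s$. Hence $p=\Omega(D^{-1/3})$, and the root and its children have value $\Omega(D^{-7/3})>m^*$.

Values do not increase with depth, since sweep sets are connected. Let $a_k$ be the height above the floor at depth $k$, with the root at depth 0 and the junction at depth $-1$. Equation (5) gives
$$a_k\le\max\{0,\ a_{k-1}/(\beta D)-m\}\qquad(k=0,1,2).$$
For $m\in[m^*/2,m^*]$ we have $p=O(D^{-1/3})$. So $r=O(D^{-4/3})$, and the nodes at depth 2 are on the floor. The equations at depths 1 and 0 are linear, and they give
$$r(m^*)-r(m)\ge(\alpha/2)^2(m^*-m).\tag{13}$$

**The window.** At $m^*$, every node of $S$ is above $h^*$, and every other node is at most $h^*$. Let $\varepsilon^*$ correspond to $m^*$. By (6), $\varepsilon^*=\Theta(D^{-7/2})$, and
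$$\Phi(\varepsilon^*)\le(c+1)/\operatorname{vol}(S).\tag{14}$$

At $m=m^*-\eta D^3$ the petals are still above the floor, and (11)–(13) give $w<h^*$. By monotonicity this holds for all smaller $m$. If $m\ge m^*+\eta D^3$ and the petals are above the floor, then (9), (11) and (12) give
$$w(m)\le h^*+\eta+O(D^{-2})(m-m^*)<h(m).$$
So, outside the window $|m-m^*|<\eta D^3$, a sweep set that contains a petal contains every head.

**Sweep sets outside the window.** Put $\psi=c(D-1)/V_0=\Theta(D^{-5/12})$. Let $Y$ be a sweep set at a tolerance in $\mathcal E$ outside the window. We claim that $\phi(Y)\ge\psi$.

Let $Z$ be the part of $Y$ in the tree. If it is nonempty, it is a subtree containing the root, and it cuts $(D-2)|Z|+1\ge\operatorname{vol}(Z)/2$ tree edges.

Suppose first that $Y$ contains a tip. By symmetry and connectedness, the spiders are then entirely above the floor, so the tip has value $m^*$. Thus $Y$ contains all children of the root. This gives $\operatorname{vol}(Z)\ge D^2\ge V_0$ and $\phi(Y)\ge1/4$.

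If $Y$ contains no tip, it suffices to find $\psi\operatorname{vol}(Y\setminus Z)$ cut edges outside the tree. If $Y$ contains a petal, it contains every head and cuts all $c(D-1)$ legs, which is enough.

Suppose finally that $Y$ has no tip and no petal. Each spider that it meets contributes at least $D-1$ cut edges and $O(D\log D)$ volume. Divide the $O(D)$ volume of the seed, its load and the junction equally among the $K$ valve branches. A branch whose center is in $Y$ contributes $q$ cut edges and $O(q)$ volume. Any other branch contributes at least one cut edge and $O(D^{1/3})$ volume. All these ratios are $\Omega(D^{-1/3})>\psi$, which proves the claim.

Together with (14), it gives, outside the window,
$$\frac{\Phi(\varepsilon)}{\Phi(\varepsilon^*)}\ge\frac{c(D-1)}{c+1}\cdot\frac{\operatorname{vol}(S)}{V_0}=(1-o(1))D.$$

**Avoiding the grid.** The seed's load affects none of the values above, because $u_s=1$. It changes only the relation (6) between floor and tolerance. Near $m^*$ we have $J(m)=J_0(m)+G'$, where $J_0$ is $D$-Lipschitz and independent of this load. If $\varepsilon$ corresponds to a floor in the window, then
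$$\beta m^*/\varepsilon=J(m)\,m^*/m=J_0(m^*)+G'+O(\eta D^{13/2}).$$

Each $\varepsilon\in\mathcal E$ therefore rules out an interval of values of $G'$ of length at most $\eta D^7$. Since $|\mathcal E|(\eta D^7+\eta)<1$, there is $G^*\in[D^{1/3},D^{1/3}+1]$ such that $[G^*-\eta,G^*)$ avoids all these intervals. Lemma 4.2 supplies a load with $G'$ in that range. No tolerance in $\mathcal E$ then lies in the window. ∎

## 5 Related work

The closest work is that of Gleich and Kloster [8], who introduced the path and grid methods and compared their conductances experimentally. The variational form of push is due to Gleich and Mahoney [9] and Fountoulakis et al. [4]. Ha, Fountoulakis and Mahoney [10] proved that the exact path is monotone, and placed the support of a push vector between two exact supports. The bound used in Corollary 3.5 is of the same kind. We claim no novelty for Section 2, and (4) is the familiar retirement form of optimal stopping [15].

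Recent algorithms reduce the cost of solving at a single tolerance [3, 11, 14]. Theorem 3.4 bounds the size of the output over the whole path, so it applies whichever solver is used. Zhu, Lattanzi and Mirrokni [16] prove lower bounds for PageRank sweeps relative to a target cluster. Our benchmark is instead the best set on the path itself.

Lasso and support vector machine paths can have exponentially many linear pieces [6, 12]. Here the pieces are few, and the complexity comes from the sweep. Optimal grid sizes are known for approximating objective values along regularization paths [7, 13], and small approximating families are known for other parametric clustering objectives [5]. Sweep conductance is discontinuous in the solution vector, so objective-value guarantees do not control it. Bressan and Peserico [2] showed that the top $k$ nodes can take all $k!$ orders as the damping factor varies. In our examples the damping factor is fixed.

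## 6 Conclusions and discussion

For fixed $\alpha$, the exact solution path can produce $\Theta(\varepsilon_{\min}^{-3})$ clusters, so a quadratic bound for following its best set cannot extend to $\rho=1$. If one good set is enough and the diffusion stays local, a grid of ratio $\alpha$ already attains the asymptotically best degree-dependent guarantee among prescribed grids of up to $\exp(D^{1/7})$ points.

The results have limits. The clusters in Theorem 3.4 are near-ties, all with conductance $\frac12+O(\varepsilon_{\min})$. The theorem bounds the cost of listing them, and leaves open whether the single best set on the exact path can be found in subcubic time. It does not rule out faster versions of `ppr-path` at fixed $\rho<1$. Section 4 concerns exact solutions at the grid points, whereas `ppr-grid` sweeps push approximations. Finally, Theorem 4.3 applies to tolerances chosen before the graph is seen, and adaptive choices may do better.
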